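# Limits to the mixing efficiency of non-reversible trans-model Markov chain Monte Carlo algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reversible Markov chain can estimate a posterior probability $p$ with efficiency at most $1/|1-2p|$ relative to independent sampling. We determine how far this limit can be exceeded by non-reversible chains on the same state space. Consider finitely many models without free parameters, the most probable of which has probability $\delta$. For any set of models, an explicit chain estimates the probability $p$ of the set with asymptotic variance at most $\delta^2/4$. The constant $1/4$ is the best possible, and the worst-case order $\delta^2$ is the best possible for each fixed $p\ne\frac12$. For every target we give a lower bound, valid for all chains, that is within $\min(p,\delta)^2/4$ of the optimum and is exact for the least probable model. The exact optimum solves a scheduling problem and is NP-hard to compute. For general functions with a given range, the worst-case order of the minimum variance is $\delta$ rather than $\delta^2$. The chains are constructed from the posterior, and serve as benchmarks for practical algorithms.

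## 1 Introduction

In Bayesian model selection, the posterior probability of a model is usually estimated by the proportion of time that a Markov chain Monte Carlo (MCMC) algorithm spends in it. The same is done for a set of models, such as the phylogenetic trees that contain a given split. Jiao et al. (2026) asked which Markov chain minimizes the variance of the estimate, given the target distribution and the function to be averaged. Following Frigessi et al. (1992), they showed that the best reversible chain for a model of probability $p$ has efficiency $E^*=1/|1-2p|$. They then identified trans-model algorithms that achieve it. Their bound on the model-jump probability holds for all chains, but their bound on efficiency relies on detailed balance.

Non-reversible chains are known to be capable of smaller variance (Neal, 2004; Sun et al., 2010; Suwa and Todo, 2010). On a finite space, optimal non-reversible chains have been found for the variance averaged over all functions (Chen et al., 2012) and for the worst function (Huang et al., 2018). For a particular function there are variational formulas (Huang and Mao, 2020) and lower bounds in terms of holding probabilities (Brown et al., 2026), but these concern a given chain. Aldous and Shepp (1987) and Telek (2000) found the least variable absorption time when the number of states, rather than the target, is prescribed. To our knowledge the problem with both the target and the function given has remained open. How much can be gained over $E^*$? Which features of the posterior limit the gain? Can the best chain be written down?

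Here we show that the problem is equivalent to scheduling a number of producers and consumers so as to minimize the stock held. This gives lower bounds that apply to every chain. We match them by analyzing the shift kernel of Suwa (2024), with the shift set to the probability being estimated. We first revisit two examples of Jiao et al. (2026) and then treat the general case. All proofs are in the Supplemental Information (SI).

## 2 Overview of the optimization problem

### 2.1 Markov chains and mixing efficiency

There are $K$ models, with posterior probabilities $\pi_1,\dots,\pi_K>0$. The state is $\omega=(k,\theta_k)$, and the target $\pi$ is the joint posterior. We call a model *simple* if it has no free parameters. Every other model is assumed to have finitely many real parameters, at least one of which has a continuous posterior distribution. Let
$$\delta=\max\{\pi_k:\text{model }k\text{ is simple}\},$$
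with $\delta=0$ if there is no simple model. If an algorithm redraws the parameters from their posterior in every iteration, the model index is itself a Markov chain, and all models may be treated as simple.

By a *chain* we mean a stationary Markov chain $\{\omega_t\}$ on this space, with kernel $P$ and marginal distribution $\pi$. For a bounded function $f$, define
$$\nu(f,P)=\limsup_{N\to\infty}\frac1N\,\mathbb V\Big\{\sum_{t=1}^N f(\omega_t)\Big\},\qquad \nu_{\min}(f)=\inf_P\nu(f,P).$$
The efficiency is $E=\mathbb V_\pi(f)/\nu$, and its supremum is $E_{\max}$. We allow periodic and reducible chains for convenience. The infimum is the same over uniformly ergodic chains (SI text 1).

Our main interest is in the indicator of a set $A$ of models with probability $p\in(0,1)$, for which we write $\nu(A,P)$ and $\nu_{\min}(A)$. A set and its complement give the same variance. Every reversible chain satisfies
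$$E\le E^*=\frac1{|1-2p|}.\tag{1}$$
Indeed, if $p\le\frac12$ the lag-1 autocorrelation is $\rho_1\ge-p/(1-p)$, and Jensen's inequality for the spectral measure gives $1/E\ge(1+\rho_1)/(1-\rho_1)$. Note that eq. 1 does not depend on how the probability is divided among the models.

### 2.2 The minimum variance as a scheduling problem

Center $f$ so that $\mathbb E_\pi f=0$, and write $x_+=\max(x,0)$. For a bounded function $h$ of the state, let
$$I_h(x)=\mathbb E_\pi(h-x)_+-\mathbb E_\pi(h-f-x)_+,\qquad x\in\mathbb R.$$

**Theorem 1.** *For every bounded centered $f$,*
$$\nu_{\min}(f)=\inf\Big\{2\int_{-\infty}^{\infty} I_h(x)\,dx:\ h\text{ bounded},\ I_h\ge0\text{ everywhere}\Big\}.$$

This is proved in SI text 1. The function $I_h$ is Lipschitz and vanishes outside a bounded interval. Almost everywhere,
$$I_h'(x)=\pi\{h\le x<h-f\}-\pi\{h-f\le x<h\}.\tag{2}$$
Think of $x$ as time and of $I_h$ as a stock of goods. A simple model with $f_k<0$ *produces* at rate $\pi_k$ for an unbroken period of length $|f_k|$. One with $f_k>0$ *consumes* at rate $\pi_k$ for a period of length $f_k$. We may place the periods anywhere, provided that the stock is never negative. The minimum variance is twice the smallest area under the stock curve.

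### 2.3 The rotation chain

Divide $[0,1)$ into consecutive half-open intervals $C_k$ of length $\pi_k$. Put the models of $A$ first, so that they fill $[0,p)$. The order is otherwise arbitrary.

Each state is given a position in its interval. In a simple model the position is drawn uniformly from $C_k$. In any other model it is the posterior distribution function of one continuous parameter, evaluated at the current value and rescaled to $C_k$.

In one iteration of the *rotation chain*, we add $p$ to the position, modulo 1, and move to the model whose interval contains the result. If that model has parameters, we draw them from their posterior given the new position. Rotation preserves the uniform distribution, so $\pi$ is stationary. If all models are simple, the transition probabilities are
$$p_{kl}=\frac{|(C_k+p)\cap(C_l+\mathbb Z)|}{\pi_k}.\tag{3}$$

Eq. 3 with an arbitrary shift in place of $p$ is due to Suwa (2024); see also Neal (2024). The shift $\max_k\pi_k$ gives the algorithm of Suwa and Todo (2010). Those authors chose the shift to reduce rejections. Our choice is suggested by the classical fact that rotation by $p$ visits an arc of length $p$ with bounded discrepancy (Hecke, 1922). The difficulty is that the position is forgotten whenever the chain enters a simple model.

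## 3 The cases of two and three models

### 3.1 Two models, one with parameters

Suppose $H_0$ is simple and $H_1$ has parameters, as in the uniform and Gaussian examples of Jiao et al. (2026). Let $r$ be the fractional part of $1/\pi_0$. Theorem 4 below gives, for estimating $\pi_0$,
$$\nu_{\min}=\pi_0^3\,r(1-r).$$
The interpretation is elementary: the time between visits to $H_0$ is an integer with mean $1/\pi_0$, so its variance is at least $r(1-r)$.

At $\pi_0=0.7$ we have $E_{\max}=E^*=2.5$, and nothing is gained. At $\pi_0=0.3$ we have $E_{\max}=35$, compared with $E^*=2.5$.

### 3.2 Three models without parameters

Jiao et al. (2026, table 1) listed the optimal reversible chains for $\pi=(\frac47,\frac27,\frac17)$. We apply Theorem 1 to the estimation of $\pi_2$, measuring rates and times in units of $\frac17$.

Model 2 consumes at rate 2, during $[0,5]$, say. Model 1 produces at rate 4 during $[x,x+2]$, and model 3 at rate 1 during $[y,y+2]$. Twice the area under the stock is $30-16x-4y$.

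The stock must end at zero, so production must finish by time 5, and $x,y\le3$. The stock at time $x$ is $\min\{2,(x-y)_+\}-2x_+$. For this to be nonnegative, either $x\le0$, or $x\le1$ and $y\le-x$. In both cases $16x+4y\le12$. Equality holds for the feasible schedule $x=0$, $y=3$. Thus $\nu_{\min}=18/343$, compared with $30/343$ for reversible chains. The other two rows of table 1 follow from Theorem 3, with $A=\{2,3\}$ and $A=\{3\}$.

**Table 1.** Maximum efficiency when $\pi=(\frac47,\frac27,\frac17)$

| Estimating | Reversible chains, $E^*$ | All chains, $E_{\max}$ |
|---|---|---|
| $\pi_1$ | $7$ | $7$ |
| $\pi_2$ | $7/3$ | $35/9$ |
| $\pi_3$ | $7/5$ | $3$ |

## 4 Optimal Markov chains for a posterior probability

### 4.1 A guarantee for every target

**Theorem 2.** *For any target and any set $A$ of models, let $\hat p_N$ be the proportion of $N$ iterations that the stationary rotation chain spends in $A$. Then*
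$$\mathbb V(\hat p_N)\le\frac{\delta^2}{4N}+\frac1{4N^2}\qquad\text{for all }N\ge1.$$
*In particular, $\nu_{\min}(A)\le\delta^2/4$ and $E_{\max}\ge4p(1-p)/\delta^2$.*

The proof is in SI text 2. As an illustration, treat trees as simple models and suppose that none has posterior probability above 1%. For a split with probability 0.9, reversible chains have $E\le1.25$, whereas the rotation chain has $E\ge3600$.

### 4.2 A lower bound for every chain

Define
$$L=p\sum_{k\text{ simple}}\pi_k(\pi_k-p)_+.$$
Only simple models that are more probable than the whole of $A$ contribute to the sum.

**Theorem 3.** *For any target and any set $A$ of models, the rotation chain $P_{\rm rot}$ satisfies*
$$L\le\nu_{\min}(A)\le\nu(A,P_{\rm rot})\le L+\tfrac14\min(p,\delta)^2.$$
*If every model outside $A$ is simple and has probability at least $p$, then $\nu_{\min}(A)=\nu(A,P_{\rm rot})=L$.*

The proof is in SI text 3. When all models are simple, the rotation chain is therefore exactly optimal for the least probable model. In the same setting $\sum_k\pi_k^2-p\le L/p\le\sum_k\pi_k^2$, so for any $A$,
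$$\sum_k\pi_k^2-p\ \le\ \frac{1-p}{E_{\max}}\ \le\ \sum_k\pi_k^2+\frac p4.$$
For a rare event, with $p\ll\sum_k\pi_k^2$, the maximum efficiency is thus close to $1/\sum_k\pi_k^2$, the effective number of models. The reversible maximum is close to 1.

### 4.3 Targets on which the guarantee is sharp

Take $n+1$ simple models with $\pi=(1,2,\dots,2)/(2n+1)$, and let $A=\{1\}$. Then $p=\delta/2$, and Theorem 3 gives
$$\nu_{\min}(A)=\Big(1-\frac\delta2\Big)\frac{\delta^2}4.\tag{4}$$
Letting $n\to\infty$ shows that **the constant $\frac14$ in the bound $\delta^2/4$ cannot be reduced by any choice of chain.**

In this example $p$ tends to zero. If $p$ is fixed and $\delta\le p$, then $L=0$, and a different argument is needed.

**Theorem 4.** *Suppose that the complement of $A$ consists of $n$ simple models, each of probability $b=(1-p)/n$. Let $r$ be the fractional part of $p/b$. Then*
$$\nu_{\min}(A)\ge(1-p)\,b^2\,r(1-r).$$
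*If no model in $A$ is simple, equality holds and is achieved by the rotation chain.*

The proof is in SI text 4. Fix $p<\frac12$. Since $p/b=np/(1-p)$ and $p/(1-p)$ is not an integer, we have $r\in[\frac13,\frac23]$ for infinitely many $n$. Divide $A$ into simple models of probability at most $b$. This gives targets with arbitrarily small $\delta=b$ for which
$$\nu_{\min}(A)\ge\delta^2/9.$$
By taking complements, the order $\delta^2$ is sharp for every $p\ne\frac12$. At $p=\frac12$, alternating between $A$ and its complement gives zero variance.

### 4.4 Arithmetic limits and computational hardness

Some targets allow a variance much smaller than $\delta^2$. There is still a limit if $p$ is poorly approximated by fractions. Let $\|x\|$ be the distance from $x$ to the nearest integer.

**Proposition 5.** *Let $A_1,\dots,A_d$ be sets of models whose probabilities satisfy $\max_i\|qp_i\|\ge cq^{-1/d}$ for some $c>0$ and all integers $q\ge1$. Then every chain has*
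$$\sum_{i=1}^d\nu(A_i,P)\ge c^2\delta^{1+2/d}.$$
*If $d=1$ and exactly one model is simple, the rotation chain has $\nu\le\delta^3/(4c)$.*

The condition with $d=1$ holds, for example, for any quadratic irrational $p$. For such $p$, every target has $c^2\delta^3\le\nu_{\min}(A)\le\delta^2/4$, and both orders occur. For $d\ge3$ fixed probabilities satisfying the condition, and small $\delta>0$, no chain can achieve $\delta^2/4$ for all of them at once.

**Proposition 6.** *For simple models with rational probabilities, it is strongly NP-hard to decide whether the most probable model has $\nu_{\min}=0$.*

Both propositions are proved in SI text 5. Unless P = NP, no polynomial-time algorithm approximates $\nu_{\min}$ within any finite factor. In particular, the additive error in Theorem 3 cannot be replaced by a multiplicative one by using a better formula.

## 5 Posterior means of other functions

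For functions other than indicators the worst-case order is different.

**Theorem 7.** *Suppose all models are simple, and let $R=\max_kf_k-\min_kf_k$. Then $\nu_{\min}(f)\le\delta R^2/4$. If some model has probability $\delta/2$, there is a function with $R=1$ and $\nu_{\min}(f)\ge\delta/9$.*

The proof is in SI text 6.

## 6 Discussion

### 6.1 Differences between reversible and non-reversible chains

For reversible chains the best efficiency depends on $p$ alone. Without detailed balance it depends on the whole posterior, and for fixed $p$ it grows without bound as the posterior becomes diffuse. The reason is that the current model carries information about when the next visit to $A$ is due. A simple model of large probability erases much of that information.

The gain does not require any individual move to be non-reversible. When all models are simple, two reversible moves applied in a fixed order can achieve $\nu\le\delta^2/2$ (SI text 2).

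The model-jump probability does not detect the gain. If all models are simple and $\delta\le p\le1-\delta$, the shifts $p$ and $\frac12$ both change the model in every iteration. The second is reversible (Suwa, 2024) and so obeys eq. 1, while the first obeys Theorem 2. Conversely, the rotation chain that attains eq. 4 stays in the same model in almost half of its iterations when $n$ is large.

### 6.2 Scope of the results

Like the optimal reversible chains, our chains require knowledge of $\pi$ and the freedom to jump between any two models. They describe what is possible, and are not practical algorithms for tree search. The lower bounds still hold if moves are restricted, for example to nearest-neighbor interchanges, but the upper bounds may not. The lower bounds concern sample averages from chains on the stated space, and do not cover algorithms that carry auxiliary variables between iterations.

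We have not determined the best constant for fixed $p$ in section 4.3, or the best constant in Theorem 7. Both lie between $\frac19$ and $\frac14$. The best order for estimating several probabilities with one chain is also open.

# Supplemental Information

## SI text 1. Proof of Theorem 1

**Reduction to regular chains.** Let $f$ be bounded and centered, and let $\Pi$ be the independent sampler. Call a chain *regular* if its kernel has the form $P_\lambda=\lambda P+(1-\lambda)\Pi$, where $0<\lambda<1$ and $P$ preserves $\pi$. A regular chain is uniformly ergodic. The bounded function $h=\sum_{t\ge0}\lambda^tP^tf$ satisfies $h-P_\lambda h=f$.

Let $\gamma_t$ be the autocovariances of $f$ under $P$, and let $V_N=\sum_{|t|<N}(N-|t|)\gamma_{|t|}$ be the variance of a sum of $N$ consecutive terms. Under $P_\lambda$ the autocovariances are $\lambda^t\gamma_t$, so
$$\nu(f,P_\lambda)=\gamma_0+2\sum_{t\ge1}\lambda^t\gamma_t=\sum_{N\ge1}(1-\lambda)^2N\lambda^{N-1}\,\frac{V_N}{N}.$$
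The weights on $V_N/N$ sum to one, and each tends to zero as $\lambda\to1$. Hence
$$\limsup_{\lambda\to1}\nu(f,P_\lambda)\le\nu(f,P).\tag{S1}$$
It is therefore enough to prove lower bounds for regular chains.

**A variance identity.** Suppose a chain $P$ has a bounded solution of $h-Ph=f$. Then
$$\sum_{t=0}^{N-1}f(\omega_t)=\sum_{t=1}^N\{h(\omega_t)-Ph(\omega_{t-1})\}+h(\omega_0)-h(\omega_N).\tag{S2}$$
The terms in braces are martingale differences. Thus
$$\nu(f,P)=\mathbb E\,\mathbb V\{h(\omega_1)\mid\omega_0\}=\mathbb E_\pi h^2-\mathbb E_\pi(h-f)^2=2\int I_h(x)\,dx.\tag{S3}$$
For the last equality, take $a$ below all values of $h$ and $h-f$. Then use $2\int_a^\infty(y-x)_+dx=(y-a)^2$ for $y\ge a$, and the fact that $h$ and $h-f$ have the same mean.

**From a chain to a schedule.** For a regular chain, Jensen's inequality gives $(Ph-x)_+\le P\{(h-x)_+\}$. Averaging over $\pi$ shows that $I_h\ge0$. By eqs. S1 and S3, $\nu_{\min}(f)$ is at least the infimum in the theorem.

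**From a schedule to a chain.** We use the following theorem of Strassen (1965). If real random variables $G$ and $H$ have the same finite mean and $\mathbb E(G-x)_+\le\mathbb E(H-x)_+$ for all $x$, they can be coupled so that $\mathbb E(H\mid G)=G$.

If $I_h\ge0$, the theorem applies to the laws of $G=h-f$ and $H=h$ under $\pi$. From state $\omega$, draw $H$ from its conditional law given $G=h(\omega)-f(\omega)$. Then draw the next state from $\pi(\,\cdot\mid h=H)$. This kernel preserves $\pi$ and has $Ph=h-f$ almost everywhere. By eq. S3 its variance is $2\int I_h$. ∎

## SI text 2. The dual of the rotation chain and proof of Theorem 2

Repeat the intervals $C_k$ along the real line with period 1. Call the interior of an interval belonging to a simple model a *gap*. Let $B$ be the set of points that lie in no gap. It contains the integers.

Let $Z_0$ be uniform on $[0,1)$. If $Z_t+p\in B$, put $Z_{t+1}=Z_t+p$. Otherwise draw $Z_{t+1}$ uniformly from the gap that contains $Z_t+p$. Modulo 1, these are the positions of the stationary rotation chain.

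The chain is in $A$ at time $t+1$ exactly when $\lfloor Z_t+p\rfloor=\lfloor Z_t\rfloor+1$. Redrawing within a gap does not change the integer part. The number of visits to $A$ at times $1,\dots,N$ is therefore
$$S_N=\lfloor Z_N\rfloor.$$

We compute the distribution of $S_N$ through a dual chain, in the sense of Siegmund (1976). Put $Y_0=0$ and $W_t=Y_t-p$.

- If $W_t\in B$, let $Y_{t+1}=W_t$.
- Otherwise $W_t$ lies in a gap of some length $\pi_k$, at distance $s$ from its right end. Let $Y_{t+1}$ be the left end with probability $s/\pi_k$, and the right end otherwise.

The rounding is unbiased, so $Y_t+tp$ is a martingale. The conditional variance of its next increment is $v_t=s(\pi_k-s)$ when $W_t$ is in a gap, and $v_t=0$ otherwise.

**Lemma S1.** *Let $U$ be uniform on $[0,1)$ and independent of $Y_N$. Then $S_N$ has the same distribution as $\lfloor U-Y_N\rfloor$, and*
$$0\le\mathbb V(S_N)-\sum_{t=0}^{N-1}\mathbb E v_t\le\tfrac14.\tag{S4}$$

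*Proof.* Let $F_t(y)=\mathbb P(Z_t\ge y)$. The variable $Z_t$ has a density that is constant on each gap, so $F_t$ is affine on the closure of each gap. Redrawing within a gap never crosses a point of $B$. Hence, for $y\in B$,
$$F_{t+1}(y)=F_t(y-p)=\mathbb E F_t(y'),$$
where $y'$ is the result of one step of the dual chain from $y$.

Iterate this identity and use the periodicity of $B$. For every integer $j$,
$$\mathbb P(S_N\ge j)=F_N(j)=\mathbb E F_0(j+Y_N)=\mathbb P(U-Y_N\ge j).$$
This proves the first claim. Given $Y_N$, the variable $\lfloor U-Y_N\rfloor$ takes at most two adjacent values, with mean $-Y_N$ and variance at most $\frac14$. Finally, $\mathbb V(Y_N)=\sum_{t<N}\mathbb Ev_t$. ∎

Since $v_t\le\delta^2/4$, eq. S4 gives $\mathbb V(S_N)\le(N\delta^2+1)/4$. This proves Theorem 2. ∎

**Remark.** Suppose all models are simple. Replace the rotation by the reflection $z\mapsto-z$ followed by the reflection $z\mapsto p-z$, redrawing the position after each. Each move is reversible, because a reflection is a measure-preserving involution of the circle.

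One iteration now redraws $Z_t$ within a gap of $-B$, adds $p$, and redraws within a gap of $B$. Again $S_N=\lfloor Z_N\rfloor$. The proof of Lemma S1 applies with two unbiased roundings per step, first to $-B$ and then to $B$. Hence $\nu\le\delta^2/2$.

## SI text 3. Proof of Theorem 3

**Lower bound.** The centered indicator equals $1-p$ on $A$ and $-p$ elsewhere. Let $h$ be any bounded function with $I_h\ge0$. By eq. 2, the total rate of consumption never exceeds $p$. A simple model with $\pi_k>p$ is outside $A$, and produces at rate $\pi_k$ during $[h_k,h_k+p)$.

For each such model define
$$T_k(x)=\big[\pi_k\min(x-h_k,\,p)-p(x-h_k)\big]_+\quad\text{for }x\ge h_k,$$
and $T_k(x)=0$ for $x<h_k$. Its graph is a triangle with base $\pi_k$ and height $p(\pi_k-p)$.

We claim that $I_h\ge\sum_kT_k$. Fix $x$, and let $\mathcal S$ be the set of $k$ with $T_k(x)>0$. If $\mathcal S$ is empty there is nothing to prove. Otherwise let $y=\min_{k\in\mathcal S}h_k$. Integrating eq. 2 from $y$ to $x$ and using $I_h(y)\ge0$ gives
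$$I_h(x)\ge\sum_{k\in\mathcal S}\pi_k\min(x-h_k,\,p)-p(x-y)\ge\sum_{k\in\mathcal S}T_k(x).$$
The second inequality holds because $x-y\le\sum_{k\in\mathcal S}(x-h_k)$. Thus $2\int I_h\ge L$, and Theorem 1 gives $\nu_{\min}(A)\ge L$.

**Upper bound.** Suppose $W_t$ falls in a gap of model $k$, at distance $s$ from its right end. Since $Y_t=W_t+p$ belongs to $B$, it is at or beyond that end. Hence $Y_{t+1}\le Y_t$, and $s\le m_k$, where $m_k=\min(p,\pi_k)$. Write
$$v_t=s(m_k-s)+\frac{s}{\pi_k}\cdot\pi_k(\pi_k-p)_+.\tag{S5}$$
The first term is at most $\min(p,\delta)^2/4$. In the second, $s/\pi_k$ is the probability of rounding to the left.

If $\pi_k>p$, the dual chain passes over a gap of model $k$ exactly when $W_t$ falls in that gap and is rounded to the left. Since $Y_t$ is nonincreasing, the number of such events in $N$ steps is the number of gaps of model $k$ in $[Y_N,0]$. This differs from $-Y_N$ by at most one, and $\mathbb E(-Y_N)=Np$.

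The second terms in eq. S5 therefore have expected sum $NL+O(1)$. Eq. S4 now gives the upper bound.

**Equality.** Suppose every model outside $A$ is simple, with $\pi_k\ge p$. Modulo 1, the dual chain then stays on the endpoints of the intervals outside $A$. From the right end of such an interval, $W_t$ is either its left end or an interior point with $s=p=m_k$. From the point $p$, the chain moves to $0$ without rounding. The first term in eq. S5 is thus always zero, and $\nu(A,P_{\rm rot})=L$. ∎

## SI text 4. Proof of Theorem 4

**Lower bound.** We may assume $0<r<1$. Let $I_h\ge0$, and wrap the stock around a circle of circumference $1-p$:
$$J(x)=\sum_{j\in\mathbb Z}I_h\big(x+j(1-p)\big).$$
Then $J\ge0$, and its integral over the circle is $\int I_h$.

Each state in $A$ consumes for a period of length $1-p$, which covers the circle exactly once. The wrapped rate of consumption is therefore the constant $p$, whatever the schedule. By eq. 2, almost everywhere,
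$$J'(x)=b\,u(x)-p,$$
where $u(x)$ counts, with multiplicity, the production periods that cover $x$. As $u$ is an integer, $J'$ is either at least $(1-r)b$ or at most $-rb$.

The step function $u$ can increase only at the $n$ points $h_k$, and can decrease only at the $n$ points $h_k+p$. The circle thus splits into at most $n$ arcs on which $J$ increases and at most $n$ on which it decreases. Let arc $i$ have length $\ell_i$. Put $\sigma_i=(1-r)b$ if $J$ increases on it, and $\sigma_i=rb$ otherwise.

Since $J\ge0$, the integral of $J$ over arc $i$ is at least $\sigma_i\ell_i^2/2$. By the Cauchy–Schwarz inequality,
$$2\int I_h\ \ge\ \sum_i\sigma_i\ell_i^2\ \ge\ \frac{(\sum_i\ell_i)^2}{\sum_i\sigma_i^{-1}}\ \ge\ \frac{(1-p)^2\,b\,r(1-r)}{n}=(1-p)\,b^2r(1-r).$$
Theorem 1 gives the bound.

**Equality.** Suppose $A$ contains no simple model. Let $w_t$ be the fractional part of $W_t$, so that $w_0=1-p=nb$. There are two kinds of step.

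- If $w_t<p$, there is no rounding. Then $w_{t+1}=w_t+nb$ and $\lfloor W_{t+1}\rfloor=\lfloor W_t\rfloor-1$.
- If $w_t\ge p$, then $Y_{t+1}=\lfloor W_t\rfloor+p+jb$ for some $0\le j\le n$. Thus $w_{t+1}=jb$ and $\lfloor W_{t+1}\rfloor=\lfloor W_t\rfloor$.

It follows that $w_t$ is always a multiple of $b$. The gaps in $[p,1]$ have endpoints $p+jb$, so each step of the second kind has $v_t=b^2r(1-r)$.

Among the first $N$ steps, the expected number of the first kind is $\mathbb E(\lfloor W_0\rfloor-\lfloor W_N\rfloor)=Np+O(1)$. By eq. S4, $\nu(A,P_{\rm rot})=(1-p)b^2r(1-r)$. ∎

## SI text 5. Proofs of Propositions 5 and 6

Start a regular chain in a simple model $j$, and let $T$ be the time of its first return to $j$. We use the standard regeneration formulas, valid for bounded centered $f$:
$$\mathbb E_jT=\frac1{\pi_j},\qquad \nu(f,P)=\pi_j\,\mathbb E_j\Big\{\sum_{t=0}^{T-1}f(\omega_t)\Big\}^2.\tag{S6}$$
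Both follow from the fact that the expected occupation measure of an excursion is $\pi/\pi_j$. For the second, stop eq. S2 at $T$, which has geometric tails, and apply eq. S3.

**Proof of Proposition 5.** We may assume $\delta>0$ and, by eq. S1, that the chain is regular. Choose a simple model $j$ with $\pi_j=\delta$. For the centered indicator of $A_i$, the sum in eq. S6 is an integer minus $Tp_i$. By the hypothesis and Jensen's inequality,
$$\sum_i\nu(A_i,P)\ge\delta\,\mathbb E_j\max_i\|Tp_i\|^2\ge c^2\delta\,\mathbb E_jT^{-2/d}\ge c^2\delta^{1+2/d}.$$

Now let $d=1$, with exactly one simple model. After a rounding, the dual chain is at an end of a gap, and it moves deterministically until it next falls in a gap. If this takes $q$ steps, then $\|qp\|<\delta$, so $q>c/\delta$. The long-run frequency of roundings is thus at most $\delta/c$. Each has variance at most $\delta^2/4$, and eq. S4 gives $\nu\le\delta^3/(4c)$. ∎

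**Proof of Proposition 6.** In 3-PARTITION we are given positive integers $a_1,\dots,a_{3m}$, each strictly between $M/4$ and $M/2$, with sum $mM$. The question is whether they can be divided into $m$ groups of sum $M$. This problem is strongly NP-complete (Garey and Johnson, 1979).

Take $\pi\propto(M,a_1,\dots,a_{3m})$. Model 1 is the most probable, with $\pi_1=1/(m+1)$.

If the groups exist, visit model 1 and then each group in turn, choosing a model within each group in proportion to its probability. This chain preserves $\pi$ and has $\nu=0$.

Conversely, suppose $\nu_{\min}=0$, and take regular chains with $\nu\to0$. By eq. S6, their return times to model 1 satisfy $\mathbb ET=m+1$ and $\nu=\pi_1^3\,\mathbb V(T)$. Hence $\mathbb P(T=m+1)\to1$.

This probability is a polynomial in the transition probabilities. Any limit point of the transition matrices therefore preserves $\pi$ and has $T=m+1$ almost surely. The recurrent class of model 1 has mass $\pi_1\mathbb ET=1$, so the limiting chain is irreducible, with period $m+1$. Each of its cyclic classes has mass $1/(m+1)$. One of them is $\{1\}$, and the others are the required groups. ∎

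## SI text 6. Proof of Theorem 7

**Upper bound.** We may assume that $f$ is centered and nonconstant, with $f_1\ge\dots\ge f_K$. Divide $[0,1)$ into consecutive intervals $C_k$ of length $\pi_k$, in this order. For $g\in\mathbb R^K$, let $Q_g$ be the quantile function of $g+f$ under $\pi$, and define
$$\Phi(g)_k=\frac1{\pi_k}\int_{C_k}Q_g(x)\,dx.$$
The map $\Phi$ is nonexpansive in the maximum norm and preserves the $\pi$-mean. Also, $\Phi(g)_k$ is nondecreasing in $k$.

For $0<\lambda<1$, the contraction $\lambda\Phi$ has a fixed point $g$, which is nondecreasing and has mean zero. Choose $a$ such that $g_k\le a$ when $f_k>0$ and $g_k\ge a$ when $f_k<0$. We claim that all entries of $g$ and of $g+f$ lie in $[a+f_K,\,a+f_1]$, an interval of length $R$.

If $g=0$, then $a=0$ and the claim is clear. Otherwise $0<\max g\le\lambda\max(g+f)$, so $\max(g+f)>\max g$. The maximum of $g+f$ must then be attained at some $k$ with $f_k>0$, and so it is at most $a+f_1$. The argument for the minimum is symmetric.

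These fixed points are bounded, so we can let $\lambda\to1$ along a convergent subsequence. The limit satisfies $g=\Phi(g)$, and $h=g+f$ has range at most $R$.

Divide $[0,1)$ again into intervals $D_l$ of length $\pi_l$, now in order of increasing $h_l$. Then $Q_g=h_l$ on the interior of $D_l$. The matrix $p_{kl}=|C_k\cap D_l|/\pi_k$ preserves $\pi$ and has $Ph=\Phi(g)=h-f$.

Let $R_k$ be the oscillation of $Q_g$ on the interior of $C_k$. Since $Q_g$ is monotone, $\sum_kR_k\le R$. By eq. S3,
$$\nu(f,P)=\sum_k\pi_k\,\mathbb V\{h(\omega_1)\mid\omega_0=k\}\le\frac\delta4\sum_kR_k^2\le\frac{\delta R^2}4.$$

**Lower bound.** Let $f=-\frac13$ on a model of probability $\delta$, let $f=\frac23$ on a model of probability $\delta/2$, and let $f=0$ elsewhere. This function is centered and has $R=1$.

There is one producer, working at rate $\delta$ for time $\frac13$, and the rate of consumption is at most $\delta/2$. The stock therefore rises with slope at least $\delta/2$ for time $\frac13$, and afterwards falls no faster than $\delta/2$. Every feasible stock curve thus lies above a triangle with base $\frac23$ and height $\delta/6$. By Theorem 1, $\nu_{\min}(f)\ge\delta/9$. ∎
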